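# Verified diagonalization using complex moments in nearly quadratic time for matrix pencils on planar graphs and three-dimensional meshes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized method that diagonalizes an $n\times n$ matrix pencil with normwise backward error $\varepsilon$ in $n^2\,\mathrm{polylog}(n/\varepsilon)$ expected bit operations, provided that the graph of the pencil is planar or is a well-shaped three-dimensional mesh. Up to logarithmic factors, this is the cost of writing down the eigenvectors. The pencil may be non-Hermitian, defective, or singular. The left and right eigenvector matrices have condition numbers polynomial in $n/\varepsilon$, and the error bound is verified deterministically within the same time. The method regularizes the spectrum by a random perturbation that keeps shifted linear systems cheap to solve. It then extracts the eigenpairs from complex moments without orthogonalizing any vectors of length $n$. For Hermitian pencils on the same graphs with $\|A\|\le1$ and $\varepsilon I\preceq B\preceq I$, it also verifies the eigenvalues in an interval and returns nearly $B$-orthonormal approximate eigenvectors in $(n^{1.7}+nt)\,\mathrm{polylog}(n/\varepsilon)$ expected bit operations. Here $t$ is the number of eigenvalues within $\varepsilon$ of the interval, and it need not be known. The bounds are asymptotic and use fast matrix multiplication and polylogarithmic precision.

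## 1 Introduction

Our subject is the cost of computing and verifying the eigenpairs of

$$A\boldsymbol x=\lambda B\boldsymbol x,\qquad A,B\in\mathbb C^{n\times n},\quad \|A\|,\|B\|\le1,\tag{1.1}$$

where $A$ and $B$ are sparse and $\|\cdot\|$ is the spectral norm. The graph of the pencil joins $i\ne j$ if one of $a_{ij},a_{ji},b_{ij},b_{ji}$ is nonzero. We make the following assumption, with constants $c>0$ and $\beta,\sigma\in(0,1)$.

**(S)** Every subgraph with $m$ vertices has at most $cm$ edges. It also has a set of at most $cm^\sigma$ vertices, computable in expected time $O(m^{1+\sigma})$, whose removal leaves no component with more than $\beta m$ vertices.

This holds with $\sigma=1/2$ for planar graphs [1] and graphs excluding a fixed minor [2]. It holds with $\sigma=2/3$ for well-shaped three-dimensional meshes, meaning vertex graphs of simplicial meshes of bounded aspect ratio given with their coordinates [3]. A result is *verified* if a deterministic test proves its error bound, rounding errors included. Random choices may then affect the running time but not the correctness.

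Earlier methods for computing many eigenpairs fall into two groups, according to whether they use the structure of the matrices.

The first group treats the matrices as dense. Banks, Garza-Vargas, Kulkarni, and Srivastava [4] diagonalize any matrix with small backward error in nearly the time of a matrix multiplication. Demmel, Dumitriu, and Schneider [5] treat pencils. The exponent of matrix multiplication is below $2.372$ [6], and a recent preprint gives $9/4$ [7]. Both eigensolvers first add dense Gaussian noise, which makes the eigenvalues separated and well conditioned. Colbrook [8] studies deterministic regularization. Shah, Srivastava, and Zeng [9] use sparse noise, but its random positions do not respect separators. Verification of all eigenpairs, as in [10, 11], relies on dense matrix products.

The second group mostly concerns Hermitian problems. Substructuring [12, 13] and spectrum slicing [14] reduce the cost of orthogonalization. Divide-and-conquer methods [15, 16] take $O(r^2n\log^2n)$ operations for off-diagonal rank $r$, which is about $\sqrt n$ on a two-dimensional mesh. They return the eigenvector matrix in a factored form of size $O(rn\log n)$. We know of no published $n^2\,\mathrm{polylog}$ bound for the explicit eigenvectors of arbitrary matrices on these graphs. For nonnormal matrices, we know of no published bound below the dense one.

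Our starting point is the complex moment method of Sakurai and Sugiura [17, 18], which Imakura, Morikuni, and Takayasu [19] turn into a verification method for Hermitian pencils. They show that the Hankel and Rayleigh–Ritz reductions agree before quadrature, and they exploit the fact that quadrature only reweights the eigencomponents. Their method requires the number of eigenvalues in the interval and a verified distance to the other eigenvalues.

This study shows that complex moments give verified eigenvectors at nearly optimal cost, even without Hermitian structure. Under (S) with $\sigma\le2/3$, we compute $X$, $Y$, and a diagonal $\Lambda$, and verify

$$\|A-Y^{-\mathsf H}\Lambda X^{-1}\|\le\varepsilon,\qquad\|B-Y^{-\mathsf H}X^{-1}\|\le\varepsilon,\tag{1.2}$$

in $n^2\,\mathrm{polylog}(n/\varepsilon)$ expected bit operations (Theorem 3.1). For Hermitian pencils with $B\succeq\varepsilon I$, we solve the interval problem of [19] with neither the count nor a gap given (Theorem 3.2).

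The main new tool is a perturbation made of low-rank terms on $O(\log\log n)$ levels. It gives polynomial bounds on the eigenvalue gaps and condition numbers, as dense noise does, and it preserves fast linear solves. We then avoid all large dense products. The moments are formed with fast random probes, the eigenvectors are obtained by applying the quadrature a second time, and biorthogonality is verified from residuals.

Section 2 develops the method and its error bounds. Section 3 proves the two complexity theorems, and Section 4 gives concluding remarks.

## 2 Complex moment approach with hierarchical regularization

Fix $\omega\in(2,3]$ such that a recursive bilinear algorithm with rational coefficients multiplies $k\times k$ matrices in $O(k^\omega)$ operations. The value $\omega=2.372$ is admissible. Fix $\theta\in(\sigma,1)$, let $0<\varepsilon\le1/2$, and put

$$\phi=\max\{1,\theta(\omega-1)\},\qquad \ell=\lceil n^\theta\rceil,\qquad L=\lceil\log_2(n/\varepsilon)\rceil .$$

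If $\sigma\le2/3$, the choice $\theta=0.7$, $\omega=2.372$ gives $\phi=1$.

Constants may depend on $c,\beta,\sigma,\theta,\omega$, and $n$ is assumed to exceed such a constant. The notation $\tilde O$ hides factors $L^{O(1)}$, and $\mathrm{poly}$ denotes a bound of the form $2^{O(L)}$. Input numbers are dyadic with $L^{O(1)}$ bits. We write $s_i(Z)$ for the $i$th smallest singular value of $Z$, with $s_i(Z)=\infty$ if there are fewer than $i$.

A *Gaussian* matrix has independent entries with density $\pi^{-1}e^{-|z|^2}$. The analysis uses exact Gaussians. The algorithm stores roundings of them to $L^{O(1)}$ bits, which can be sampled with negligible failure probability, and the difference is counted as a rounding error.

We use the following two results.

**Theorem 2.1** (Cohen [20]). *Let $d,m\ge1$ and $0<p<1/2$. There is an efficiently sampled random matrix $S\in\{0,\pm1\}^{k\times m}$, with $k=O(d\log(d/p))$ rows and $O(\log(d/p))$ nonzeros per column, that has the following property. For each fixed subspace of $\mathbb C^m$ of dimension at most $d$, with probability at least $1-p$, we have $\|S\boldsymbol x\|\ge\|\boldsymbol x\|/2$ on that subspace.*

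This is the usual sparse embedding without its normalizing factor. The complex case follows by embedding the real span of the real and imaginary parts.

**Theorem 2.2** ([4]). *Given $H\in\mathbb C^{k\times k}$ with $\|H\|\le1$ and $\delta>0$, a randomized algorithm uses $k^\omega\,\mathrm{polylog}(k/\delta)$ bit operations and, with probability at least $1-14/k$, returns $Q$ and a diagonal $\Theta$ such that $\|H-Q\Theta Q^{-1}\|\le\delta$ and $\|Q\|\|Q^{-1}\|\le32k^{2.5}/\delta$.*

We also use that a $k\times k$ matrix with $\|Z\|,\|Z^{-1}\|\le2^b$ can be inverted deterministically to within $2^{-b}$ in $k^\omega(b+\log k)^{O(1)}$ bit operations [21].

### 2.1 Hierarchical partition

Let $\nu=(1-\theta)/(1-\sigma)\in(0,1)$ and $n_j=n^{\nu^j}$. Let $h$ be the first index with $n_h<2$. Then

$$h=O(\log\log n),\qquad\prod_{j=0}^hn_j\le n^{1/(1-\nu)},\qquad n_j/n_{j+1}\le n_j^\theta.\tag{2.1}$$

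In particular, any constant raised to the power $h$ is $\tilde O(1)$.

**Lemma 2.1.** *Under (S), one can construct in expected time $\tilde O(n^{1+\sigma})$ a tree of index sets with root $\{1,\dots,n\}$ and all leaves at depth $h$, such that every node $D$ at depth $j$ satisfies $|D|\le n_j$. For $j<h$, the set $D$ is partitioned by at most $3n_j/n_{j+1}$ children, and a set $\Sigma_D\subset D$ of size $O(n_j^\theta)$ meets every edge between different children.*

*Proof.* Put $x=n_{j+1}$, and remove separators from $D$ recursively until all components have at most $x$ vertices. The pieces of size in $(x\beta^{-i},x\beta^{-i-1}]$ that get split are disjoint, so there are at most $n_j\beta^i/x$ of them. The set $\Sigma_D$ of removed vertices therefore has size at most

$$\sum_{i\ge0}\frac{n_j\beta^i}{x}\,c\,(x\beta^{-i-1})^\sigma=O(n_jx^{\sigma-1})=O(n_j^\theta).$$

Start from the remaining components and the singletons of $\Sigma_D$, and merge two sets whenever their union has size at most $x$. All resulting sets but one have size above $x/2$, so there are at most $2n_j/x+1$. These are the children. The construction uses $\tilde O(1)$ rounds of separator computations on disjoint subgraphs. ∎

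### 2.2 Regularization of the spectrum

We first record an elementary small-ball estimate.

**Lemma 2.2.** *If $Z$ is fixed and $G$ is Gaussian, both of size $k\times k$, then $\Pr[s_i(Z+G)<s]\le(ks)^{2i^2}$.*

*Proof.* On this event, $\|(Z+G)\boldsymbol x\|<s\|\boldsymbol x\|$ for all nonzero $\boldsymbol x$ in some $i$-dimensional subspace. In a basis matrix of the subspace, choose a set $J$ of $i$ rows whose determinant has maximal modulus. By Cramer's rule, the subspace has a basis that equals the identity on $J$ and has all entries of modulus at most one. Hence each column of $Z+G$ indexed by $J$ is within $s\sqrt k$ of the span of the columns outside $J$.

Now fix $J$, condition on the columns outside $J$, and choose $i$ orthonormal vectors orthogonal to them. Their $i^2$ inner products with the columns in $J$ are independent, and each has density at most $1/\pi$. All have modulus below $s\sqrt k$ with probability at most $(ks^2)^{i^2}$. There are at most $k^i$ choices of $J$. ∎

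Shah and Silwal [22] showed that a low-rank random term can repair a few small singular values. The following form allows sparse outer factors and gives tail bounds at all scales.

**Lemma 2.3.** *Let $Z\in\mathbb C^{m\times m}$ and $F,F'\in\mathbb C^{m\times k}$ with $\|F\|,\|F'\|\le1$. Suppose that $0<\alpha\le1$ and that all unit vectors $\boldsymbol x$ satisfy*

$$\|Z^{\mathsf H}\boldsymbol x\|^2+\|F^{\mathsf H}\boldsymbol x\|^2\ge\alpha^2,\qquad\|Z\boldsymbol x\|^2+\|F'^{\mathsf H}\boldsymbol x\|^2\ge\alpha^2.\tag{2.2}$$

*If $G\in\mathbb C^{k\times k}$ is Gaussian and $g\ge k$, then for all $i\ge1$ and $s>0$,*

$$\Pr\big[\|G\|\le g,\ s_i(Z+FGF'^{\mathsf H})<s\big]\le(8g^3s/\alpha^2)^{2i^2}.$$

*Proof.* By continuity of singular values and Fatou's lemma, we may assume that $Z$ is invertible. Then $R=(Z+FGF'^{\mathsf H})^{-1}$ exists almost surely. By (2.2), there are matrices $E_1,\dots,E_4$ of norm at most $1/\alpha$ with

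$$E_1Z+E_2F'^{\mathsf H}=I,\qquad ZE_3+FE_4=I.$$

Put $E_5=E_2-E_1FG$ and $E_6=E_4-GF'^{\mathsf H}E_3$. The two identities give $R=E_1+E_5F'^{\mathsf H}R$ and $R=E_3+RFE_6$. Therefore

$$R=E_1+E_5F'^{\mathsf H}E_3+E_5TE_6,\qquad T=F'^{\mathsf H}RF.$$

Let $a=4g^2/\alpha^2$, and let $\sigma_i$ denote the $i$th largest singular value. If $\|G\|\le g$, then $\|E_5\|,\|E_6\|\le2g/\alpha$, so $\sigma_i(R)\le a(1+\sigma_i(T))$. The assertion is trivial unless $2as<1$. In that case, the event in question implies $\sigma_i(T)>1/(2as)$.

With $T_0=F'^{\mathsf H}Z^{-1}F$, we have $T=(I+T_0G)^{-1}T_0$. If $T_0$ is invertible, this equals $(T_0^{-1}+G)^{-1}$, and Lemma 2.2 gives

$$\Pr[\sigma_i(T)>1/(2as)]\le(2aks)^{2i^2}.$$

The same bound follows for singular $T_0$ by approximation and Fatou's lemma. ∎

We now define the perturbation. Let $r=CL$, where the integer constant $C$ is chosen below, and let $p=2^{-r}$. Choose integers $d_j=O(rn_j^\theta)$ with

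$$d_j\ge2|\Sigma_D|+3rn_j/n_{j+1}$$

for all $D$ at depth $j$, where $\Sigma_D=\emptyset$ for leaves. Let $k_j=O(r^2n_j^\theta)$ be the number of rows that Theorem 2.1 gives for $(d_j,p)$. Let $g_j$ be the least power of two that is at least $8(k_j+r+n_j)$, and put $g=\max_jg_j$. Let $\varepsilon_h$ be the largest power of two not exceeding $\varepsilon/(4g)$, and set

$$\varepsilon_{j-1}=2^{-12}g_j^{-5}\varepsilon_j,\qquad j=h,h-1,\dots,0 .$$

For each node $D$ at depth $j$, draw two sparse embeddings $S,S'$ of size $k_j\times|D|$ and two Gaussian matrices $G_D,G_D'$ of size $k_j\times k_j$, all independently. The matrices $F_D=S^{\mathsf T}/g_j$ and $F_D'=S'^{\mathsf T}/g_j$ have norm at most one. Writing $A_D,B_D$ for principal submatrices, define

$$\tilde A_D=A_D+\sum_{E}\varepsilon_{j(E)}F_EG_EF_E'^{\mathsf H},\qquad\tilde B_D=B_D+\sum_E\varepsilon_{j(E)}F_EG_E'F_E'^{\mathsf H}.\tag{2.3}$$

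The sums run over $D$ and its descendants, $j(E)$ is the depth of $E$, and each term is padded with zeros. At the root we write $\tilde A,\tilde B$. Nodes of equal depth are disjoint. Hence, if every Gaussian matrix at depth $j$ has Frobenius norm at most $g_j$, then

$$\|\tilde A_D-A_D\|,\ \|\tilde B_D-B_D\|\le g\sum_{j=0}^h\varepsilon_j\le\varepsilon/2.\tag{2.4}$$

Call a pencil $(\tilde A,\tilde B)$ *$K$-separated* if $\|\tilde A\|,\|\tilde B\|\le2$ and $M=\tilde B^{-1}\tilde A$ exists and has a diagonalization $M=X_*\Lambda_*X_*^{-1}$ with

$$\|\tilde B^{-1}\|,\ \|M\|,\ \|X_*\|,\ \|X_*^{-1}\|,\ \max_{i\ne j}|\lambda_i-\lambda_j|^{-1}\le K .$$

**Theorem 2.3.** *There are a constant $C$ and a power of two $K=\mathrm{poly}$, $K\ge n$, with the following property. For any fixed set $\mathcal Z\subset\mathbb C$ of $\mathrm{poly}$ many points, with probability at least $0.95$:*

1. *Every Gaussian matrix at depth $j$ has Frobenius norm at most $g_j/2$.*
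2. *Both $(\tilde A,\tilde B)$ and $(\tilde A^{\mathsf H},\tilde B^{\mathsf H})$ are $K$-separated.*
3. *$\|(z\tilde B_D-\tilde A_D)^{-1}\|\le\mathrm{poly}$ for all nodes $D$ and all $z\in\mathcal Z$.*

*Proof.* For a unit vector $\xi\in\mathbb C^2$ and a node $D$ at depth $j$, write

$$P_D(\xi)=\xi_1\tilde A_D+\xi_2\tilde B_D=\varepsilon_j\big(Z_D(\xi)+F_DG_D(\xi)F_D'^{\mathsf H}\big),\qquad G_D(\xi)=\xi_1G_D+\xi_2G_D'.$$

The matrix $G_D(\xi)$ is Gaussian, and $Z_D(\xi)$ depends only on the choices at proper descendants of $D$. Assertion 1 implies $\|G_D(\xi)\|\le g_j$. Each Gaussian matrix violates assertion 1 with probability at most $2^{k_j^2}e^{-g_j^2/8}\le p$.

*Step 1: a fixed $\xi$.* Say that $D$ is *sound* if $Z_D(\xi),F_D,F_D'$ satisfy (2.2) with $\alpha=1/(8g_j)$, and $s_r(P_D(\xi))\ge\varepsilon_{j-1}$.

Suppose that all children of $D$ are sound. The matrix $\varepsilon_jZ_D(\xi)$ differs from the direct sum of their matrices $P_E(\xi)$ by a matrix of rank at most $2|\Sigma_D|$. Hence $Z_D(\xi)$ has at most $d_j$ singular values below one. This is trivially true for a leaf as well.

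Let $\mathcal N$ be the span of the corresponding right singular vectors. With conditional probability at least $1-p$, we have $\|F_D'^{\mathsf H}\boldsymbol x\|\ge\|\boldsymbol x\|/(2g_j)$ on $\mathcal N$. Split a unit vector as $\boldsymbol x=\boldsymbol x_1+\boldsymbol x_2$ with $\boldsymbol x_1\in\mathcal N$ and $\boldsymbol x_2\perp\mathcal N$. Then $\|Z_D(\xi)\boldsymbol x\|\ge\|\boldsymbol x_2\|$. If $\|\boldsymbol x_2\|<1/(8g_j)$, then $\|\boldsymbol x_1\|\ge1/2$ and

$$\|F_D'^{\mathsf H}\boldsymbol x\|\ge\frac1{4g_j}-\frac1{8g_j}=\frac1{8g_j}.$$

This proves the second inequality in (2.2). The first follows in the same way from the left singular vectors. Given (2.2), Lemma 2.3 bounds the probability that $\|G_D(\xi)\|\le g_j$ and $s_r(P_D(\xi))<\varepsilon_{j-1}$ by $2^{-2r^2}\le p$.

Thus the event that assertion 1 holds and $D$ is unsound while all its children are sound has probability at most $3p$.

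*Step 2: all $\xi$.* Take a net of the unit sphere of $\mathbb C^2$ with spacing $\varepsilon_0/(64g)$. By (2.1),

$$\log(g/\varepsilon_{-1})=O(L+h\log r)=O(L\log(2C)),$$

with implied constants independent of $C$. The logarithm of the number of pairs consisting of a node and a net point obeys the same bound. Since $p=2^{-CL}$, we can fix $C$ so that, with probability at least $0.99$, assertion 1 holds and all nodes are sound at all net points.

Under assertion 1, the map $\xi\mapsto Z_D(\xi)$ has Lipschitz constant at most $4/\varepsilon_j$. Let $\mathcal E$ be the event that assertion 1 holds and that (2.2) holds with $\alpha=1/(16g_j)$ for all $D$ and all $\xi$. It follows that $\Pr[\mathcal E]\ge0.99$.

Condition (2.2) at $D$ does not involve $G_D$ or $G_D'$. Conditioning on $Z_D(\xi),F_D,F_D'$ and applying Lemma 2.3 gives, for every $D,\xi,i,s$,

$$\Pr\big[\mathcal E,\ s_i(P_D(\xi))<s\big]\le(K_0s)^{2i^2},\qquad K_0=1/\varepsilon_{-1}=\mathrm{poly}.\tag{2.5}$$

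Take $\xi=(-1,z)/\sqrt{1+|z|^2}$ and $i=1$. A union bound gives assertion 3, at a further loss of $0.01$ in probability.

*Step 3: the spectrum.* From here we follow the pseudospectral area argument of [23, 4]. Let $\mathcal E'$ be the part of $\mathcal E$ on which $\|\tilde B^{-1}\|\le10K_0$. By (2.5) with $\xi=(0,1)$, we have $\Pr[\mathcal E']\ge0.98$. On $\mathcal E'$, we have $\|M\|\le R_0:=20K_0$ and $s_i(zI-M)\ge s_i(z\tilde B-\tilde A)/2$. Hence

$$\Pr[\mathcal E',\ s_i(zI-M)<s]\le(2K_0s)^{2i^2}.\tag{2.6}$$

Let $\Psi(s)$ be the area of $\{|z|\le2R_0:s_1(zI-M)<s\}$. Consider the Laurent expansion of the resolvent at each eigenvalue. As $s\to0$, the ratio $\Psi(s)/(\pi s^2)$ tends to infinity if $M$ is defective. Otherwise it tends to $\sum_\lambda\|\Pi_\lambda\|^2$, where the $\Pi_\lambda$ are the spectral projectors.

By (2.6), Fubini's theorem, and Fatou's lemma, the expectation of this limit over $\mathcal E'$ is at most $16R_0^2K_0^2$. Outside a further event of probability $0.01$, the matrix $M$ is therefore diagonalizable with $\sum_\lambda\|\Pi_\lambda\|^2\le\mathrm{poly}$.

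Next take an $\eta$-net of the disc $|z|\le R_0$ with at most $(3R_0/\eta)^2$ points. By (2.6), the probability that $\mathcal E'$ holds and $s_2(zI-M)<2\eta$ at some net point is at most $(3R_0/\eta)^2(4K_0\eta)^8$. This is at most $0.01$ for a suitable $\eta=1/\mathrm{poly}$. Outside that event, $s_2(\lambda I-M)\ge\eta$ at every eigenvalue, so all eigenvalues are simple.

Let $X_*$ have unit columns. Then $\|X_*\|\le\sqrt n$ and $\|X_*^{-1}\|_{\mathsf F}^2=\sum_\lambda\|\Pi_\lambda\|^2$. For $i\ne j$,

$$\eta\le s_2(\lambda_iI-M)\le\|X_*\|\|X_*^{-1}\|\,|\lambda_i-\lambda_j|.$$

Finally, $(\tilde BX_*)^{-\mathsf H}$ is an eigenvector matrix of the adjoint pencil. This proves assertion 2, with $K$ independent of $\mathcal Z$. ∎

**Remark 2.1.** Each level loses a power of $n_j$. On a balanced binary tree, this argument would give only $K=n^{O(\log n)}\varepsilon^{-O(1)}$. The rapid decrease of the sizes in (2.1) makes the total loss polynomial.

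### 2.3 Shifted linear systems

We apply the Woodbury formula recursively, as is common for hierarchically low-rank matrices [24].

**Lemma 2.4.** *Let $L\le b\le L^{O(1)}$ and $W\in\mathbb C^{n\times\ell}$. Suppose that $|z|$, $\|W\|$, and all norms $\|(z\tilde B_D-\tilde A_D)^{-1}\|$ are at most $2^b$, and that the Gaussian matrices at depth $j$ have norm at most $g_j$. Then*

$$\tilde AW,\qquad\tilde BW,\qquad(z\tilde B-\tilde A)^{-1}W,\qquad\operatorname{tr}\big((z\tilde B-\tilde A)^{-1}\tilde B\big)$$

*can be computed deterministically to within $2^{-b}$ in $\tilde O(\ell n^\phi)$ bit operations. The same holds for the adjoint pencil, and when the random terms in (2.3) are omitted.*

*Proof.* Leaves are scalars and are handled directly. At any other node $D$, of depth $j$, put $P=z\tilde B_D-\tilde A_D$. Let $P_0$ and $B_0$ be the direct sums of the matrices $z\tilde B_E-\tilde A_E$ and $\tilde B_E$ over the children $E$. By Lemma 2.1 and (2.3),

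$$P=P_0+R_1R_2,\qquad\tilde B_D=B_0+R_3R_4,$$

with inner dimensions $\tilde O(n_j^\theta)$. Each factor is built from sparse matrices with $\tilde O(n_j)$ nonzeros and at most one dense matrix of order $k_j$. Applying a factor to $\ell$ columns therefore costs

$$\tilde O\big(\ell n_j+\ell n_j^{\theta(\omega-1)}\big)=\tilde O(\ell n_j^\phi).$$

There are at most $3^jn/n_j$ nodes at depth $j$. Summing over them gives the claim for the products.

For the solve, use

$$P^{-1}=P_0^{-1}-P_0^{-1}R_1T^{-1}R_2P_0^{-1},\qquad T=I+R_2P_0^{-1}R_1.$$

Once the matrices $T^{-1}$ are stored, a solve at $D$ calls each child twice. With $\ell$ columns, it costs

$$\sum_{i\ge j}6^{i-j}\frac{n_j}{n_i}\,\tilde O(\ell n_i^\phi)=\tilde O(\ell n_j^\phi).$$

Compute the matrices $T^{-1}$ once, from the leaves upward. At $D$, this takes $\tilde O(1)$ batches of solves with $P_0$ and one inversion of order $\tilde O(n_j^\theta)$. The cost is again $\tilde O(\ell n_j^\phi)$. The trace is accumulated at the same cost from

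$$\operatorname{tr}(P^{-1}\tilde B_D)=\operatorname{tr}(P_0^{-1}B_0)+\operatorname{tr}(R_4P^{-1}R_3)-\operatorname{tr}(R_2P_0^{-1}B_0P^{-1}R_1).$$

It remains to bound the precision. Since $T^{-1}=I-R_2P^{-1}R_1$, every operator above has norm $2^{O(b)}$. Use fixed-point arithmetic with unit $u$. Suppose that the children's solves have error at most $e(1+\|W'\|)$ on input $W'$. Then the parent's solve has error at most $2^{O(b)}(e+u)(1+\|W'\|)$, as long as $2^{O(b)}(e+u)\le1$. Thus $O(hb)$ bits suffice, both for the accuracy and for the intermediate magnitudes. ∎

### 2.4 $N$-point quadrature rule

Consider a circle with center $\gamma$ and radius $\rho$. For even $N$, the trapezoidal rule with points $z_j=\gamma+\rho e^{\mathrm i\pi(2j-1)/N}$ gives the filter

$$f(\lambda)=\frac1N\sum_{j=1}^N\frac{z_j-\gamma}{z_j-\lambda}=\frac1{1+((\lambda-\gamma)/\rho)^N}.$$

It has no zeros, and

$$|f(\lambda)|\ge\tfrac12\quad\text{if }|\lambda-\gamma|\le\rho,\qquad|f(\lambda)|\le2^{1-N}\quad\text{if }|\lambda-\gamma|\ge2\rho.\tag{2.7}$$

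A *probe* is an $n\times\ell$ matrix $V=S^{\mathsf T}G$. Here $G$ is Gaussian, and $S$ is a sparse embedding for dimension $\ell$ and failure probability $p'=1/\mathrm{poly}$. Applying $V$ or $V^{\mathsf H}$ to $\ell$ columns costs $\tilde O(\ell n^\phi)$. By Markov's inequality, $\|V\|\le\mathrm{poly}$ with probability at least $1-p'$. For a fixed $W\in\mathbb C^{n\times\ell}$ of full rank, with probability at least $1-2p'$,

$$s_1(V^{\mathsf H}W)\ge\frac{p'}{2\ell}\,s_1(W).\tag{2.8}$$

Indeed, apply Theorem 2.1 to the range of $W$. Then apply Lemma 2.2 to the restriction of $G^{\mathsf H}$ to the range of $SW$, which is a square Gaussian matrix in any orthonormal basis.

With independent probes $U$ and $V$, define the reduced complex moments

$$\mathsf M_k=\frac1N\sum_{j=1}^N(z_j-\gamma)z_j^k\,U^{\mathsf H}(z_j\tilde B-\tilde A)^{-1}\tilde BV=U^{\mathsf H}M^kf(M)V,\qquad k=0,1.\tag{2.9}$$

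For $k=1$, the second equality uses $\sum_j(z_j-\gamma)=0$. The pair $(\mathsf M_1,\mathsf M_0)$ is the block Hankel pencil of [18] with one block row.

### 2.5 Effect of eigenvalues inside and outside the circle

We assume no gap around the circle, so the reduced pencil may have spurious eigenvalues. The next theorem shows that they do not disturb the wanted ones. Sketched projections appear in [25], and the use of a random test space to stabilize the extraction is due to Shao [26].

**Theorem 2.4.** *Let the pencil be $K$-separated with $K=\mathrm{poly}$, and fix $\mathrm{poly}$ many circles. Let $N\ge C'L$ be even, where $C'$ is a sufficiently large constant, and suppose that no quadrature point is an eigenvalue. For a suitable $p'=1/\mathrm{poly}$, with probability at least $0.99$ over the probes, the following hold for every circle.*

1. *$\mathsf M_0$ is invertible, $\|\mathsf M_0^{-1}\|\le\mathrm{poly}/\min_i|f(\lambda_i)|$, and $\|\mathsf M_1\mathsf M_0^{-1}\|\le\mathrm{poly}$.*
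2. *If $\|\mathsf M_0^{-1}\|_{\mathsf F}\le2^{N/2+1}$, then at least $\ell$ eigenvalues satisfy $|\lambda-\gamma|<2\rho$.*
3. *Suppose that $\|\mathsf M_0^{-1}\|_{\mathsf F}\ge2^{N/2-1}$ and $\|Q\Theta Q^{-1}-\mathsf M_1\mathsf M_0^{-1}\|\le2^{1-N}$ with $\Theta$ diagonal. Let $\lambda$ be an eigenvalue with $|f(\lambda)|\ge1/(10n)$. Then some column $\boldsymbol q$ of $Q$ has its entry of $\Theta$ within $2^{-N/3}$ of $\lambda$, and the normalization of $f(M)V\mathsf M_0^{-1}\boldsymbol q$ is within $2^{-N/3}$ of a unit eigenvector for $\lambda$.*

*Proof.* All bounds $\mathrm{poly}$ in this proof are independent of $N$. For a given circle, order the eigenvalues by decreasing $|f(\lambda_i)|$. Partition after the first $\ell$ indices:

$$\Lambda_*=\Lambda_1\oplus\Lambda_2,\qquad X_*^{-1}V=\begin{bmatrix}C_1\\C_2\end{bmatrix}.$$

By (2.8), we have $\|C_1^{-1}\|\le\mathrm{poly}$. Define

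$$Z=f(\Lambda_2)C_2C_1^{-1}f(\Lambda_1)^{-1},\qquad W=X_*\begin{bmatrix}I\\Z\end{bmatrix}.$$

Then $f(M)V=Wf(\Lambda_1)C_1$, and the ordering gives

$$\|Z\boldsymbol e_i\|\le\mathrm{poly}\cdot|f(\lambda_\ell)|/|f(\lambda_i)|,\qquad i\le\ell.\tag{2.10}$$

Hence $\|W\|\le\mathrm{poly}$ and $s_1(W)\ge1/K$.

For $i\le\ell$, let $W_i$ be $(M-\lambda_iI)W$ with its $i$th column replaced by $W\boldsymbol e_i$. The top block of $X_*^{-1}W_i$ is diagonal, with entries $1$ and $\lambda_j-\lambda_i$ for $j\ne i$. Therefore $s_1(W_i)\ge K^{-2}$. The matrices $W$ and $W_i$ are independent of $U$, so (2.8) gives

$$\|(U^{\mathsf H}W)^{-1}\|,\ \|(U^{\mathsf H}W_i)^{-1}\|\le\mathrm{poly}.$$

We have used $\ell+2$ instances of (2.8) per circle and two norm bounds. For a suitable $p'$, they all hold with probability at least $0.99$. The rest of the proof is deterministic.

Since $\mathsf M_0=(U^{\mathsf H}W)f(\Lambda_1)C_1$, we have

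$$1/\mathrm{poly}\le|f(\lambda_\ell)|\,\|\mathsf M_0^{-1}\|_{\mathsf F}\le\mathrm{poly}.\tag{2.11}$$

Put $H=(U^{\mathsf H}W)^{-1}U^{\mathsf H}MW$. Then

$$\mathsf M_1\mathsf M_0^{-1}=(U^{\mathsf H}W)H(U^{\mathsf H}W)^{-1},\qquad f(M)V\mathsf M_0^{-1}=W(U^{\mathsf H}W)^{-1}.\tag{2.12}$$

This proves assertion 1. Under the hypothesis of assertion 2, (2.11) gives $|f(\lambda_\ell)|\ge2^{-N/2}/\mathrm{poly}>2^{1-N}$, and (2.7) applies.

Under the hypothesis of assertion 3, we have $|f(\lambda_\ell)|\le\mathrm{poly}\cdot2^{-N/2}$. Thus $\lambda=\lambda_i$ for some $i<\ell$, and (2.10) gives $\|Z\boldsymbol e_i\|\le\mathrm{poly}\cdot2^{-N/2}$. Put $H'=(U^{\mathsf H}W)^{-1}Q\Theta Q^{-1}(U^{\mathsf H}W)$. For some $\eta=\mathrm{poly}\cdot2^{-N/2}$, we obtain

$$\|(H-\lambda I)\boldsymbol e_i\|\le\eta,\qquad\|H'-H\|\le\eta .$$

The matrix $J=(U^{\mathsf H}W)^{-1}U^{\mathsf H}W_i$ is $H-\lambda I$ with its $i$th column replaced by $\boldsymbol e_i$. It satisfies $1\le\kappa:=\|J^{-1}\|\le\mathrm{poly}$. Write a vector as $\boldsymbol v=\boldsymbol y-\tau\boldsymbol e_i$ with $y_i=0$. Then $(\lambda+\tau,\boldsymbol e_i+\boldsymbol y)$ is an eigenpair of $H'$ if and only if

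$$\boldsymbol v=J^{-1}\big(\tau\boldsymbol y-(H-\lambda I)\boldsymbol e_i-(H'-H)(\boldsymbol e_i+\boldsymbol y)\big).$$

For $\|\boldsymbol v\|\le1$, the right-hand side has norm at most $\kappa(\|\boldsymbol v\|^2+3\eta)$. For large $C'$, we have $16\kappa^2\eta\le1$, so this map sends the ball of radius $4\kappa\eta$ into itself. Brouwer's theorem gives a solution in that ball.

Delete row and column $i$ from $H-\lambda I$. The inverse of the remaining matrix is a submatrix of $J^{-1}$, so its norm is at most $\kappa$. Since $\kappa(\eta+|\tau|)<1$, the same submatrix of $H'-(\lambda+\tau)I$ is invertible. Hence the eigenspace of $H'$ for $\lambda+\tau$ is one-dimensional.

Some column $\boldsymbol q$ of $Q$ is therefore a multiple of $U^{\mathsf H}W(\boldsymbol e_i+\boldsymbol y)$, with diagonal entry $\lambda+\tau$. By (2.12), $f(M)V\mathsf M_0^{-1}\boldsymbol q$ is a multiple of $W(\boldsymbol e_i+\boldsymbol y)$. The latter vector is within $\mathrm{poly}\cdot2^{-N/2}$ of $X_*\boldsymbol e_i$, whose norm is at least $1/K$. ∎

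### 2.6 Verification of eigenvalues and eigenvectors

Forming $Y^{\mathsf H}BX$ would take a dense matrix product. The following test needs only residuals.

**Theorem 2.5.** *Let $\|\hat A\|,\|\hat B\|\le2$, $\Gamma\ge n$, and $\delta\le\varepsilon/(96\Gamma^7)$. Let $X$ and $Y$ have columns $\boldsymbol x_i$ and $\boldsymbol y_i$, and let $\Lambda=\operatorname{diag}(\mu_1,\dots,\mu_n)$. Put $\boldsymbol r_i=(\hat A-\mu_i\hat B)\boldsymbol x_i$ and $\boldsymbol r_i'=(\hat A-\mu_i\hat B)^{\mathsf H}\boldsymbol y_i$. Suppose that, for all $i$ and all $j\ne i$,*

$$\|\boldsymbol x_i\|,\ \|\boldsymbol y_i\|,\ |\mu_i|,\ |\mu_i-\mu_j|^{-1}\le\Gamma,\qquad\|\boldsymbol r_i\|,\ \|\boldsymbol r_i'\|,\ |\boldsymbol y_i^{\mathsf H}\hat B\boldsymbol x_i-1|\le\delta.$$

*Then $\|X^{-1}\|,\|Y^{-1}\|\le4\Gamma^{3/2}$, and*

$$\|\hat A-Y^{-\mathsf H}\Lambda X^{-1}\|\le\varepsilon/2,\qquad\|\hat B-Y^{-\mathsf H}X^{-1}\|\le\varepsilon/2 .$$

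*Proof.* The definitions of the residuals give

$$(\mu_i-\mu_j)\,\boldsymbol y_i^{\mathsf H}\hat B\boldsymbol x_j=\boldsymbol y_i^{\mathsf H}\boldsymbol r_j-\boldsymbol r_i'^{\mathsf H}\boldsymbol x_j.\tag{2.13}$$

Hence the entries of $\Delta_B=Y^{\mathsf H}\hat BX-I$ have modulus at most $2\Gamma^2\delta$. Those of

$$\Delta_A=Y^{\mathsf H}\hat AX-\Lambda=\Delta_B\Lambda+Y^{\mathsf H}[\boldsymbol r_1,\dots,\boldsymbol r_n]$$

have modulus at most $3\Gamma^3\delta$. Both matrices thus have norm at most $3\Gamma^4\delta\le1/2$.

It follows that $X^{-1}=(I+\Delta_B)^{-1}Y^{\mathsf H}\hat B$ has norm at most $4\Gamma^{3/2}$, and the same bound holds for $Y^{-1}$. The two errors in the assertion are $Y^{-\mathsf H}\Delta_AX^{-1}$ and $Y^{-\mathsf H}\Delta_BX^{-1}$. Their norms are at most $48\Gamma^7\delta$. ∎

### 2.7 Implementation

We subdivide the plane into squares, as in the recursive integral method [27], and stop as soon as the block size $\ell$ suffices for a square. A square with center $\gamma$ and side $\rho$ uses the circle with center $\gamma$ and radius $\rho$. From now on, $N$ is a sufficiently large even constant multiple of $L$.

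**Algorithm 2.1** (Complex moment approach).

1. Draw the probes $U,V$. Put the square $|\operatorname{Re}z|,|\operatorname{Im}z|\le K$ on a stack, and repeat steps 2–4 until the stack is empty.
2. Remove a square from the stack. Compute $\mathsf M_0$, $\mathsf M_1$, and $\mathsf M_0^{-1}$ from (2.9).
3. If the computed $\|\mathsf M_0^{-1}\|_{\mathsf F}$ is below $2^{N/2}$, *reject* the square and put its four quarters on the stack. Report failure if a square of side $1/(8K)$ is rejected.
4. Otherwise, *accept* the square and repeat the following $O(L)$ times.
   - Diagonalize $\mathsf M_1\mathsf M_0^{-1}$ to within $2^{-N}$ by Theorem 2.2, after scaling. Normalize the columns of $Q$.
   - Compute $f(M)\big(V(\mathsf M_0^{-1}Q)\big)$ from right to left, and normalize its columns.
   - Pair each column $\boldsymbol x$ with its entry $\mu$ of $\Theta$. Retain the pair if the computed $\|(\tilde A-\mu\tilde B)\boldsymbol x\|$ is at most $2^{-N/4}$.
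5. Discard each retained pair whose value is within $1/(2K)$ of the value of a pair kept earlier. Return the others.

Step 4 solves the shifted systems a second time. Multiplying the stored block $f(M)V$ by an $\ell\times\ell$ matrix in square blocks would instead cost $n\ell^{\omega-1}$ operations.

At most $512K^4$ different squares can occur. Let $\mathcal Z$ be the set of all their quadrature points. It is fixed in advance, has $\mathrm{poly}$ many elements, and is closed under conjugation.

**Theorem 2.6.** *Let the pencil be $K$-separated with $K=\mathrm{poly}$, and suppose that it satisfies the hypotheses of Lemma 2.4 at all $z\in\mathcal Z$ with $b=O(L)$. With probability at least $0.98$, Algorithm 2.1 does not report failure, and the following hold.*

1. *Every rejected square has at least $\ell$ eigenvalues within $2\rho$ of its center.*
2. *The returned pairs are within $2^{-N/5}$ of eigenpairs with distinct eigenvalues.*
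3. *Every eigenvalue with $|f(\lambda)|\ge1/(10n)$ for some accepted square is represented.*
4. *Each square costs $\tilde O(\ell n^\phi)$ bit operations and yields $\tilde O(\ell)$ pairs.*

*Proof.* Assume the conclusions of Theorem 2.4. Since $|\lambda_i-\gamma|/\rho\le24K^2$, we have $\|\mathsf M_0^{-1}\|\le2^{O(L^2)}$. Also, $U^{\mathsf H}f(M)V\mathsf M_0^{-1}=I$, so the long vectors normalized in step 4 have norm at least $1/\mathrm{poly}$.

Lemma 2.4 with a suitable $b=O(L^2)$ therefore gives the matrices, vectors, and residuals of steps 2–4 to within $2^{-2N}$. Each square needs $\tilde O(1)$ applications of that lemma and of the probes, and $\tilde O(\ell^\omega)$ further operations. This proves assertion 4.

Assertion 1 is part of Theorem 2.4. For $\rho=1/(8K)$, a disc of radius $2\rho$ contains at most one eigenvalue, so the algorithm does not report failure.

Each call to the dense eigensolver succeeds with probability at least $1/2$. With $O(L)$ repetitions, the probability that all calls fail for some accepted square is at most $0.01$. The pairs given by assertion 3 of Theorem 2.4 have residual $O(K2^{-N/3})$ and are retained.

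Conversely, let $(\mu,\boldsymbol x)$ be any retained pair, and write $\boldsymbol x=X_*\boldsymbol c$. Then

$$\|(\Lambda_*-\mu I)\boldsymbol c\|=O(K^22^{-N/4}),\qquad\|\boldsymbol c\|\ge1/(2K).$$

Thus $|\lambda_i-\mu|=O(K^32^{-N/4})$ for some $i$. All other eigenvalues are at least $1/(2K)$ from $\mu$, so the other components of $\boldsymbol c$ have total norm $O(K^32^{-N/4})$. The pair is therefore within $2^{-N/5}$ of an eigenpair. Step 5 keeps exactly one pair for each eigenvalue that occurs. This proves assertions 2 and 3. ∎

## 3 Efficiency

### 3.1 All eigenpairs of a general pencil

**Theorem 3.1.** *Let $A,B\in\mathbb C^{n\times n}$ satisfy $\|A\|,\|B\|\le1$ and (S). Let $0<\varepsilon\le1/2$, and fix $\theta\in(\sigma,1)$. A randomized algorithm uses*

$$\tilde O\big(n^2+n^{1+\theta(\omega-1)}\big)$$

*expected bit operations and returns $X$, $Y$, and a diagonal $\Lambda$ for which (1.2) is verified. The norms of $X^{\pm1}$, $Y^{\pm1}$, and $\Lambda$, and the reciprocal gaps between the diagonal entries of $\Lambda$, are at most $(n/\varepsilon)^{O(1)}$.*

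*In particular, if $\sigma\le2/3$, as for planar graphs and well-shaped three-dimensional meshes, then $n^2\,\mathrm{polylog}(n/\varepsilon)$ expected bit operations suffice.*

*Proof.* Construct the tree of Lemma 2.1. One attempt proceeds as follows. Draw the perturbation (2.3), and run Algorithm 2.1 on $(\tilde A,\tilde B)$ and on its adjoint. By Theorems 2.3 and 2.6, the conclusions of both theorems hold for both runs with probability at least $0.9$. Assume for now that they do.

A point lies within $2\rho$ of at most 25 centers of squares of side $\rho$. Hence at most $25n/\ell$ squares of each size are rejected. There are $O(L)$ sizes, so each run processes $\tilde O(n/\ell)$ squares at a total cost of $\tilde O(n^{1+\phi})$. It produces $\tilde O(n)$ pairs, and step 5 costs $\tilde O(n^2)$.

Every eigenvalue lies in an accepted square, where $|f|\ge1/2$. Both runs therefore return $n$ pairs. Match each pair $(\mu_i,\boldsymbol x_i)$ from the first run with the vector $\boldsymbol y_i$ from the second run whose value is nearest to $\bar\mu_i$.

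The matrix $Y_*=(\tilde BX_*)^{-\mathsf H}$ satisfies $Y_*^{\mathsf H}\tilde BX_*=I$ and $\|Y_*\|\le K^2$. Thus corresponding exact unit eigenvectors satisfy $|\boldsymbol y^{\mathsf H}\tilde B\boldsymbol x|\ge K^{-3}$.

Let $(\hat A,\hat B)$ be the stored pencil, that is, (2.3) with the rounded Gaussians. Rescale $\boldsymbol y_i$ so that $\boldsymbol y_i^{\mathsf H}\hat B\boldsymbol x_i=1$ up to rounding. The inequalities of Theorem 2.5 then hold with $\Gamma=2K^3$ and $\delta=\mathrm{poly}\cdot2^{-N/5}$. Since $K$ does not depend on $N$, we can choose $N=O(L)$ so that $\delta\le\varepsilon/(96\Gamma^7)$.

The attempt ends with two tests in exact dyadic arithmetic. The first checks that the stored Gaussian matrices have Frobenius norm at most $g_j$. The second checks the hypotheses of Theorem 2.5. It needs $O(n/\ell)$ batches of products with $\hat A$, $\hat B$, and their adjoints, and $O(n^2)$ scalar operations. The tests therefore cost $\tilde O(n^{1+\phi})$.

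Whatever the random choices were, passing both tests proves (1.2) by (2.4) and Theorem 2.5. It also proves the stated norm and gap bounds. Stop any attempt that exceeds the time bound above, and repeat until one passes. The expected number of attempts is bounded by a constant. ∎

**Remark 3.1.** For $B=I$, write $Y^{-\mathsf H}\Lambda X^{-1}=A+E$ and $Y^{-\mathsf H}X^{-1}=I+E'$. Then $X\Lambda X^{-1}=(I+E')^{-1}(A+E)$, so

$$\|A-X\Lambda X^{-1}\|\le4\varepsilon.$$

The exponent two is optimal for explicit output. To see this, let $A$ be the cyclic shift, whose graph is planar, and let $\varepsilon\le n^{-2}$. Each normalized column of $X$ is then within $O(n\varepsilon)$ of a unit Fourier vector, up to phase. For large $n$, all $n^2$ entries of $X$ are nonzero.

**Remark 3.2.** For planar graphs, Strassen's multiplication already gives $\tilde O(n^2)$, with $\theta=0.55$. Classical multiplication gives $\tilde O(n^{2+\eta})$ for planar graphs and $\tilde O(n^{7/3+\eta})$ for three-dimensional meshes, for every fixed $\eta>0$.

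**Remark 3.3.** The verified quantity in Theorem 3.1 is a backward error. By (1.2), every finite eigenvalue $\lambda$ of (1.1) satisfies the computable forward bound

$$\min_i|\lambda-\mu_i|\le\varepsilon(1+|\lambda|)\|X\|_{\mathsf F}\|Y\|_{\mathsf F}.$$

This bound need not be small for an ill-conditioned problem.

### 3.2 Eigenpairs of a Hermitian pencil in an interval

When only part of the spectrum is wanted, we must also prove that no eigenvalue has been missed. Traces of filters are commonly used to estimate eigenvalue counts [28]. Here the trace is computed with a rigorous error bound, and the positivity of $f$ on the real line turns it into a certificate.

**Theorem 3.2.** *Let $A,B$ be Hermitian and satisfy (S), $\|A\|\le1$, and $\varepsilon I\preceq B\preceq I$, where $0<\varepsilon\le1/2$. Let $\Omega=[a,b]$, and let $t$ be the number of eigenvalues in $[a-\varepsilon,b+\varepsilon]$, counted with multiplicity. Without knowing $t$, a randomized algorithm uses $\tilde O(n^\phi(n^\theta+t))$ expected bit operations and returns $t'\le t$ numbers $\mu_1<\dots<\mu_{t'}$ and $X\in\mathbb C^{n\times t'}$ with the following verified properties.*

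1. *There are $t'$ consecutive eigenvalues, counted with multiplicity and including all those in $\Omega$, whose $i$th member is within $\varepsilon$ of $\mu_i$.*
2. *$\|AX-BX\operatorname{diag}(\mu_i)\|\le\varepsilon$ and $\|X^{\mathsf H}BX-I\|\le\varepsilon$.*

*If $\sigma\le2/3$, the cost is $\tilde O(n^{1+\theta}+nt)$ for every fixed $\theta\in(\sigma,0.7]$, with $\omega=2.372$.*

*Proof.* In place of (2.3), take $\tilde B=B$ and $\tilde A=A+E$. Here $E$ is diagonal with independent entries uniform on $[0,\varepsilon^2/8]$. The ordered eigenvalues move by at most $\varepsilon/8$.

We use Minami's estimate [29], in the form valid for complex Hermitian matrices [30]. It concerns a fixed Hermitian matrix of order $n$ plus a diagonal matrix of independent, identically distributed real entries with density at most $\varrho$. The probability that an interval $J$ contains at least two eigenvalues is at most $(\pi\varrho n|J|)^2$.

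If two eigenvalues of $(\tilde A,B)$ differ by at most $\eta$, both are within $\eta$ of some $x\in\eta\mathbb Z$. By Ostrowski's theorem on congruences and $\|B\|\le1$, the matrix $\tilde A-xB$ then has two eigenvalues in $[-\eta,\eta]$. There are $O(1/(\varepsilon\eta))$ relevant values of $x$, so this has probability $O(n^2\eta\varepsilon^{-5})$.

Thus, with probability at least $0.99$, the pencil is $K$-separated for some power of two $K=\mathrm{poly}$ with $K\ge2/\varepsilon$. This remains true after $E$ is rounded down to $O(L)$ bits, and we let $\tilde A$ denote the rounded matrix.

Run Algorithm 2.1 on dyadic subintervals of $[-K,K]$ in place of squares. Rejected intervals are halved, and only intervals meeting $\Omega'=[a-\varepsilon/2,b+\varepsilon/2]$ are processed. Since $N$ is even, $|\operatorname{Im}z_j|\ge\rho\sin(\pi/N)$. Moreover,

$$\|(z_jB_D-\tilde A_D)^{-1}\|\le\frac1{\varepsilon|\operatorname{Im}z_j|}.$$

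Hence Lemma 2.4 applies whatever the random choices are.

Assume the conclusions of Theorem 2.6. At each scale, only $O(1)$ processed intervals have $[\gamma-2\rho,\gamma+2\rho]\not\subset\Omega'$. At most $5t/\ell$ of the others are rejected. So $\tilde O(1+t/\ell)$ intervals are processed, and the run has the stated cost.

Take the real parts of the returned values, and normalize the vectors in the $B$-norm. With $\delta=2^{-N/6}$, test that

$$\|\tilde A\boldsymbol x_i-\mu_iB\boldsymbol x_i\|\le\delta,\qquad|\boldsymbol x_i^{\mathsf H}B\boldsymbol x_i-1|\le\delta,\qquad|\mu_i-\mu_j|\ge\frac1{2K}\quad(i\ne j).\tag{3.1}$$

For each accepted interval, evaluate the left-hand side of

$$\operatorname{tr}f(M)-\sum_if(\mu_i)\le\frac14\tag{3.2}$$

to within $1/100$ by Lemma 2.4, and test the inequality with the computed value. These tests fit within the stated cost.

We now show that the tests prove the assertions, without any assumption on the random choices. By (3.1), each $\mu_i$ is within $\delta'=2\delta/\sqrt\varepsilon$ of an eigenvalue of $(\tilde A,B)$, and these eigenvalues are distinct. Choose one eigenvalue index for each $i$, and call these indices *listed*.

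On the real line, $f>0$ and $|f'|\le N/\rho$. For our choice of $N$, we have $nN\delta'/\rho\le1/100$. The computed left-hand side of (3.2) is therefore within $1/50$ of the sum of $f$ over the unlisted eigenvalues. An unlisted eigenvalue in the accepted interval would contribute at least $1/2$, so (3.2) excludes it. Unless the algorithm reports failure, the accepted intervals cover $\Omega'\cap[-K,K]$. Hence all eigenvalues of $(\tilde A,B)$ in $\Omega'$ are listed.

Return the pairs with $\mu_i\in[a-\varepsilon/4,b+\varepsilon/4]$, in increasing order. Since $\delta'<\min\{\varepsilon/8,1/(4K)\}$, they correspond to consecutive eigenvalue indices. The perturbation bound $\varepsilon/8$ then gives assertion 1 and $t'\le t$.

Identity (2.13) with $\boldsymbol y_i=\boldsymbol x_i$ gives $\|X^{\mathsf H}BX-I\|\le\mathrm{poly}\cdot\delta\le\varepsilon$. Hence $\|X\|\le\sqrt{2/\varepsilon}$. The residual with respect to $A$ is at most $\sqrt n\,\delta+\|E\|\|X\|\le\varepsilon$. This proves assertion 2.

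Finally, suppose that the pencil is $K$-separated and the conclusions of Theorem 2.6 hold. Then (3.1) holds. Each unlisted eigenvalue has $f(\lambda)<1/(10n)$ for every accepted interval, so (3.2) holds as well. An attempt with a sufficient time budget thus succeeds with probability at least $0.9$. Since $t$ is unknown, we double the budget after each unsuccessful attempt. The expected total cost is within a constant factor of the sufficient budget. ∎

**Remark 3.4.** Theorem 3.2 allows multiple and clustered eigenvalues. If no eigenvalue outside $\Omega$ is within $\varepsilon$ of it, then $t'$ is the exact count in $\Omega$. An ill-conditioned $B$ affects the cost only through $\log(1/\varepsilon)$. A singular positive semidefinite $B$ is covered only in the backward sense, by replacing it with $(1-\varepsilon)B+\varepsilon I$.

## 4 Conclusions

Pencils on planar graphs and well-shaped three-dimensional meshes can be diagonalized with a verified backward error in expected time nearly proportional to the size of the output. No symmetry, regularity, or spectral gap is required. For Hermitian pencils with positive definite $B$, the same method verifies the eigenvalues in an interval without a given count. Beyond a subquadratic additive term, its cost is nearly linear per eigenvector.

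These are complexity results, and we have not implemented the method. The powers of the logarithm are not optimized and depend on $\theta$. We do not know whether $O(\log(n/\varepsilon))$ bits of precision suffice, or whether the random choices can be removed at the same cost.
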